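# Optimal per-loss reinsurance and investment to minimize the probability of drawdown over a random horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the probability that an insurer's surplus falls to a fraction $\alpha$ of its running maximum before an independent exponential time, a problem posed by Han and Liang. The surplus is a diffusion built from any number of classes with a common shock. The insurer invests in a risky asset and buys arbitrary per-loss reinsurance under a mean-variance principle with class-dependent loadings. For all parameter values, we express the value function and an optimal strategy through two scalar ordinary differential equations. The infinite-horizon problem is solved in the same generality. With a random horizon, it can be optimal to stop the maximum from growing. We prove that a single critical high-water mark governs this decision whenever $\alpha\le1/2$, and that this can fail for every $\alpha>\sqrt{27/32}$.

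## 1 Introduction

Reinsurance lets an insurer exchange expected profit for safety, and its dynamic use is a standard topic in stochastic control. For the ruin probability of a diffusion surplus, Promislow and Young [11] treated quota-share contracts. Bai et al. [4] allowed arbitrary per-loss contracts for two classes linked by a common shock.

Drawdown replaces the fixed ruin level by a fraction of the running maximum. Over an infinite horizon, Angoshtari et al. [1] and Han et al. [7, 8] found that the ruin-minimizing strategy remains optimal, and Azcue et al. [3] studied the error of the diffusion approximation. Our starting point is Han and Liang [6]. They solved the infinite-horizon problem for two dependent classes, under the expected value principle and under the variance principle with a common loading. For more classes they take a common loading. Under the expected value principle they then also allow the retention to exceed the claim and impose two conditions on the parameters. They leave the exponential horizon as an open problem.

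For an investor without insurance risk, that horizon was studied by Chen et al. [5] and, with constant consumption, by Angoshtari et al. [2]. The latter is the closest work to ours. The idea of freezing the maximum below a critical high-water mark, and the reduction to a differential equation in the maximum, come from it. Its method relies on a Legendre transform that linearizes the Hamilton–Jacobi–Bellman (HJB) equation, which fails for general reinsurance. Moreover, its solution above the critical mark [2, Proposition 5.4 and Theorem 5.6] assumes the existence of two auxiliary integral curves, for which numerical evidence is given. Sekine and Wunsch [12] recently treated an exponential horizon with convex control constraints, in a scale-invariant model whose state is one-dimensional.

Compared with these papers, we make three contributions. Firstly, Theorem 4.1 solves the exponential-horizon problem of [6]. It contains the model of [2] and needs no auxiliary assumption. Secondly, both that theorem and its infinite-horizon counterpart, Theorem 4.2, hold for any number of classes and arbitrary loadings, with the retention constraint in force. Thirdly, we give conditions for a single critical high-water mark (Theorem 5.1), and show that reinsurance can destroy this structure (Theorem 6.1).

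Section 2 describes the model and Section 3 proves a verification theorem. Section 4 derives the solution. Section 5 discusses the critical high-water mark, Section 6 gives some properties and the counterexample, and Section 7 concludes.

## 2 Model and problem formulation

There are $n\ge0$ classes. Claims of class $l$ arrive according to $N_l+N$, where $N_l$ and $N$ are Poisson processes with rates $\lambda_l>0$ and $\lambda\ge0$. Their sizes are distributed as $C_l>0$, with $\mathbb EC_l^2<\infty$. All these objects are independent.

A retention is a vector $H=(H_1,\dots,H_n)$, where $H_l$ is a function of $C_l$ and $0\le H_l\le C_l$. Its variance rate is
$$\|H\|^2=\sum_l\lambda_l\,\mathbb EH_l^2+\lambda\,\mathbb E\Big(\sum_lH_l\Big)^2 .$$
The retentions form a closed, bounded, convex set in the Hilbert space with this norm. For loadings $\eta_l,\Lambda_l,\Lambda_0\ge0$, the reinsurance premium rate is
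$$\delta(H)=\sum_l(\lambda+\lambda_l)\big[(1+\eta_l)\mathbb E(C_l-H_l)+\Lambda_l\mathbb E(C_l-H_l)^2\big]+\Lambda_0\|C-H\|^2 .$$
This includes every premium rule in [6]. The insurer's income rate is $c$, and we assume $\kappa=\delta(0)-c>0$.

An amount $\pi\in\mathbb R$ is held in a stock with drift $\mu$ and volatility $\sigma>0$. The rest earns interest at rate $r\in(0,\mu)$. For $\nu=(H,\pi)$, put
$$b(\nu)=(\mu-r)\pi+\delta(0)-\delta(H)-\sum_l(\lambda+\lambda_l)\mathbb EH_l,\qquad v(\nu)=\sigma^2\pi^2+\|H\|^2 .$$
As in [6], the surplus follows the diffusion approximation
$$dU_t=\big(rU_t-\kappa+b(\nu_t)\big)dt+\sigma\pi_t\,dB^1_t+\|H_t\|\,dB^2_t,\qquad U_0=u,$$
with independent Brownian motions $B^1,B^2$. A strategy is *admissible* if it is progressively measurable and $\int_0^t\pi_s^2ds<\infty$ almost surely for all $t$. The case $n=0$ is the model of [2], with consumption rate $\kappa$.

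Fix $\alpha\in(0,1)$, $\rho\ge0$ and $m\ge u>0$. Let $M_t=\max\{m,\sup_{s\le t}U_s\}$ and $\tau_\alpha=\inf\{t:U_t\le\alpha M_t\}$, and define
$$\phi(u,m)=\inf_\nu\mathbb E\big[e^{-\rho\tau_\alpha};\ \tau_\alpha<\infty\big].$$
For $\rho>0$ this is the minimum probability of drawdown before an independent exponential time of rate $\rho$. For $\rho=0$ it is the value function of [6].

At or above the safe level $u_s=\kappa/r$, the control $\nu=0$ keeps the surplus from falling. We measure distances from this level:
$$x=u_s-u,\qquad w=u_s-m,\qquad a(w)=u_s-\alpha m=(1-\alpha)u_s+\alpha w .$$
Likewise $X=u_s-U$ and $W=u_s-M$. It remains to find $\phi$ on
$$\mathcal O=\{(x,w):x>0,\ w\le x\le a(w),\ w<u_s\}.$$

Put $\gamma=\rho/r$ and $\Delta=(\mu-r)^2/(2r\sigma^2)$. For a risk tolerance $z>0$, let
$$F(z)=\frac1r\max_\nu\Big\{b(\nu)-\frac{v(\nu)}{2z}\Big\}.\tag{1}$$
By strong concavity, the maximizer $\nu(z)=(H(z),\pi(z))$ exists, is unique and is continuous in $z$. Set $F(0)=0$ and $\nu(0)=0$.

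**Lemma 2.1.** *The function $F$ is concave and $C^1$ on $[0,\infty)$, with $\Delta\le F'\le K:=F'(0)<\infty$. The functions $\pi(z)$ and $\|H(z)\|$ are nondecreasing and Lipschitz, and $b(\nu(z))$ is nondecreasing and continuous. Both $F'$ and $b(\nu(\cdot))$ are locally Lipschitz on $(0,\infty)$.*

*Proof.* Since $v(\nu)/z$ is jointly convex and $b$ is concave, $F$ is concave. Since $b\le\text{const}\cdot\sqrt v$, the ratio $F(z)/z$ is bounded. At each $z>0$, $F$ is touched from below by the smooth function obtained by fixing $\nu=\nu(z)$ in (1). Hence $F$ is differentiable, and therefore $C^1$. As $\pi(z)=(\mu-r)z/\sigma^2$, we get
$$F'(z)=\Delta+\frac{\|H(z)\|^2}{2rz^2},\qquad b(\nu(z))=r\big(F(z)+zF'(z)\big).$$
Comparing the maximizers at two values of $z$ shows that $\|H(z)\|$ and $b(\nu(z))$ are nondecreasing. The ratio $\|H(z)\|/z$ is bounded and nonincreasing, so $\|H(z)\|$ is Lipschitz. The remaining claims follow from the display. ∎

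We write $Z=F^{-1}$, so that $f/K\le Z(f)\le f/\Delta$.

## 3 Verification theorem

The value function can have an unbounded second derivative at $x=w$, and the following theorem allows for this. Fix $(x_0,w_0)\in\mathcal O$. Let $J=(0,u_s)$ if $w_0>0$, and $J=\{w_0\}$ otherwise.

**Theorem 3.1.** *Let $\Phi$, $\Phi_x\ge0$ and $z\ge0$ be continuous on $\{w\in J,\ x\ge w,\ x>0\}$. Suppose that:*

1. *$z$ is nondecreasing in $x$, and for $x>w$,*
$$z>0,\qquad \Phi_{xx}=\Phi_x/z,\qquad\gamma\Phi=(x-F(z))\Phi_x .$$
2. *If $w_0>0$, then $\Phi(x,w)=\Psi(x,w,y(w))$ with $y$ locally Lipschitz and $0<y(w)\le w$. Here $\Psi$ is $C^1$ on $\{w\in J,\ 0<y\le x,\ y<a(w)\}$, and $\Psi_{xx}$ is continuous where $y<x$. Moreover, $\Phi_w(w,w)\le0$ for almost every $w$.*
3. *$\Phi(a(w),w)=1$, and $\Phi(\theta,w_0\wedge\theta)\to0$ as $\theta\downarrow0$.*

*Then $\Phi(x_0,w_0)\le\phi(u_s-x_0,u_s-w_0)$.*

*Suppose further that an admissible strategy equals $\nu(z(X_t,W_t))$ until drawdown occurs or $X$ reaches $0$, equals $0$ afterwards, and satisfies $\Phi_w(W_t,W_t)\,dW_t=0$ up to that time. Then this strategy is optimal and equality holds.*

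*Proof.* Take any admissible strategy and $\theta\in(0,x_0)$, with $\theta<w_0$ if $w_0>0$. Let $T=\inf\{t:X_t\le\theta\}$ and $\tau=\tau_\alpha\wedge T$.

Following [6, Section 3], we first bound $\tau$ with an exponential function. Choose $z_0>0$ with $F(z_0)<\theta$. Before $\tau$, the process $e^{X/z_0}$ is bounded, and by (1) its drift is at least $r(\theta-F(z_0))/z_0>0$. Thus $\mathbb E\tau<\infty$.

Let $\tau_k=\tau\wedge\inf\{t:\int_0^tv(\nu_s)ds\ge k\}$. For $\varepsilon>0$, put $z^\varepsilon_t=z(X_t+\varepsilon,W_t)$. Since $W$ moves only when $X=W$, Itô's formula and condition 1 give
$$\begin{aligned}&\mathbb E\big[e^{-\rho\tau_k}\Phi(X_{\tau_k}+\varepsilon,W_{\tau_k})\big]-\Phi(x_0+\varepsilon,w_0)\\&\quad=\mathbb E\int_0^{\tau_k}e^{-\rho t}\Phi_x(X_t+\varepsilon,W_t)\,\Xi_t\,dt+\mathbb E\int_0^{\tau_k}e^{-\rho t}\Phi_w(W_t+\varepsilon,W_t)\,dW_t,\end{aligned}$$
where
$$\Xi_t=rF(z_t^\varepsilon)-b(\nu_t)+\frac{v(\nu_t)}{2z^\varepsilon_t}-r\varepsilon\ \ge\ -r\varepsilon .$$
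The process $W$ is continuous and nonincreasing, so null sets of values of $w$ do not affect the last integral. By condition 2, that integral has a nonnegative limit as $\varepsilon\downarrow0$. Letting $\varepsilon\downarrow0$ and then $k\to\infty$ yields
$$\Phi(x_0,w_0)\le\mathbb E[e^{-\rho\tau_\alpha};\tau_\alpha<T]+\Phi(\theta,w_0\wedge\theta)\,\mathbb E[e^{-\rho T};T\le\tau_\alpha].\tag{2}$$
Letting $\theta\downarrow0$ proves the first claim.

Under the feedback strategy, the monotonicity of $z$ gives $\Xi_t\le r[F(z_t^\varepsilon)-F(z(X_t,W_t))]$, which tends to zero uniformly. Hence (2) is an equality. No drawdown occurs after $X$ reaches $0$, so letting $\theta\downarrow0$ proves the second claim. ∎

**Remark 3.1.** If $w_0>0$ and a strategy keeps $W=w_0$ until drawdown, then $T>\tau_\alpha$. The lower bound on its cost then needs only condition 1 at $w=w_0$ and $\Phi(a(w_0),w_0)=1$.

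## 4 Optimal strategy and value function

### 4.1 The form of the contract

The next lemma extends the one-class contract of [7] and the two-class contracts of [4, 6]. Write $\bar\Lambda_l=\Lambda_0+\Lambda_l$.

**Lemma 4.1.** *For $z>0$,*
$$\pi(z)=\frac{\mu-r}{\sigma^2}z,\qquad H_l(z)=C_l\wedge\frac{(2\bar\Lambda_lzC_l+d_l)^+}{1+2\bar\Lambda_lz},\tag{3}$$
*where $(d_1,\dots,d_n)$ is the unique solution of*
$$d_l=\eta_lz+\frac{\lambda}{\lambda+\lambda_l}\sum_{k\ne l}\big(2\Lambda_0z\,\mathbb E(C_k-H_k)-\mathbb EH_k\big)\tag{4}$$
*with $H$ given by (3).*

*Proof.* For any retention $H$, define $d_l$ by (4). The $L^2$-gradient of $b-v/(2z)$ with respect to $H_l$ is
$$z^{-1}(\lambda+\lambda_l)\big[2\bar\Lambda_lzC_l+d_l-(1+2\bar\Lambda_lz)H_l\big].$$
The first-order condition under the constraint $0\le H_l\le C_l$ is therefore (3). By concavity it is necessary and sufficient, and the maximizer is unique. ∎

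The contract is excess-of-loss when all $\bar\Lambda_l$ vanish, and quota-share when $\Lambda_0$ is the only nonzero loading.

### 4.2 The exponential horizon

Let $\gamma>0$ and $\beta=1-\gamma$. With $h=\gamma\Phi/\Phi_x$ and $f=F(z)=x-h$, condition 1 of Theorem 3.1 becomes
$$h_x=\gamma-\frac{h}{Z(x-h)}.\tag{5}$$
For each $y>0$, we seek the solution with $z=0$ at $x=y$. It describes an insurer who treats $u_s-y$ as a ceiling for the surplus. Equation (5) is singular there, so we take $f$ as the independent variable and solve
$$\frac{dh}{df}=j-1,\qquad h|_{f=0}=y,\qquad\text{where }\ j=\frac{Z(f)}{D},\quad D=h+\beta Z(f),\tag{6}$$
in the region $h>0$, $D>0$.

On a compact interval of positive values of $f$, the derivative $dD/df=Z/D-1+\beta Z'$ is positive when $D$ is small. Likewise $dh/df=(\gamma Z-h)/D$ is positive when $h$ is small. The last formula also gives
$$h\le\max\{y,\gamma Z(f)\}.\tag{7}$$
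Thus the solution exists for all $f\ge0$. As functions of $(f,y)$, define
$$\xi=\frac{\partial h}{\partial y}=\exp\Big(-\int_0^f\frac{Z}{D^2}\Big),\qquad s=\int_0^f\frac1h,\qquad A=-\frac{\partial s}{\partial y}=\int_0^f\frac{\xi}{h^2},\qquad L=s+\log h .$$

The function $x=f+h$ increases strictly from $y$ to $\infty$, because $\partial x/\partial f=j$. From now on we regard $f,h,j,\xi,s,A,L$ as functions of $(x,y)$ unless stated otherwise. They are continuous on $\{0<y\le x\}$. For $x>y$, equation (5) holds and
$$dx=j\,df+\xi\,dy,\qquad ds=\frac{df}h-A\,dy,\qquad dL=\frac{dx}{h}-A\,dy.\tag{8}$$
In particular $h_y=\xi/j>0$, and $L$ is $C^1$ up to the diagonal, where $L(y,y)=\log y$ and $A(y,y)=0$.

**Lemma 4.2.**

*(a) If $c_0\in(0,1)$ and $c_0+Kc_0/(1-c_0)<\gamma$, then $c_0x\le h\le x$.*

*(b) On compact subsets of $\{0<y\le x\}$, the derivative $(f^2)_x$ lies between two positive constants.*

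*(c) The limit $h(x,0)=\lim_{y\downarrow0}h(x,y)$ solves (5) on $(0,\infty)$, and $f(x,0)=x-h(x,0)$ is positive and nondecreasing.*

*Proof.* (a) At a first point with $h=c_0x$, equation (5) would give $h_x\ge\gamma-Kc_0/(1-c_0)>c_0$, which is impossible.

(b) We have $(f^2)_x=2Df/Z(f)\in[2D\Delta,2DK]$, and $D$ is continuous and positive.

(c) As $y$ decreases, $f(x,y)$ increases. It therefore stays away from zero on compact subsets of $\{x>0\}$, and we may pass to the limit in the integrated form of (5). ∎

We fix a constant $c_0$ as in (a). It remains to choose the ceiling as a function of the maximum. For $0<y\le w<u_s$, define the continuous positive function
$$R(w,y)=\frac{\alpha}{h(a(w),y)\,\big[A(a(w),y)-A(w,y)\big]}.$$

**Lemma 4.3.** *There is a locally Lipschitz function $y:(0,u_s)\to(0,\infty)$ with*
$$\max\big\{y'(w)-R(w,y(w)),\ y(w)-w\big\}=0\quad\text{a.e.}\tag{9}$$

*Proof.* From $\xi\le1$ and Lemma 4.2(a), we get $R(w,y)\ge R_0(w):=\alpha(c_0w/u_s)^2$. Note that $R_0\le1$. For large $k$, solve
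$$y_k'=\min\{R(w,y_k),\,1+k(w-y_k)\},\qquad y_k(1/k)=1/(2k).$$
Then $(w-y_k)'\ge-k(w-y_k)$, so $y_k<w$. Also $y_k'\ge R_0$. Hence $y_k$ exists on $[1/k,u_s)$.

On each compact subinterval of $(0,u_s)$, the functions $y_k$ with $k$ large are bounded away from zero uniformly, and so they are uniformly Lipschitz. A subsequence converges locally uniformly to a positive function $y$ with $y\le w$ and $y'\le R$ almost everywhere. Near a point where $y(w)<w$, the minimum above equals $R$ for large $k$, so $y'=R$ there. ∎

**Theorem 4.1.** *Let $\rho>0$. Equation (9) has exactly one positive locally Lipschitz solution $y^*$. Put $y^*(w)=0$ for $w\le0$. Then, on $\mathcal O$,*
$$\phi(u,m)=\exp\Big\{-\frac\rho r\int_{u_s-u}^{u_s-\alpha m}\frac{dx}{h\big(x,y^*(u_s-m)\big)}\Big\}.\tag{10}$$
*An optimal strategy is given by (3) with*
$$z_t=Z\big(f(X_t,y^*(W_t))\big)\tag{11}$$
*until drawdown occurs or the safe level is reached, and by $\nu=0$ afterwards. The controlled surplus exists as a strong solution.*

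*Proof.* Let $y^*$ be any positive locally Lipschitz solution of (9). Let $\Phi(x,w)$ be the right side of (10), and put $z(x,w)=Z(f(x,y^*(w)))$.

*Step 1: the conditions of Theorem 3.1.* We have $\Phi_x=\gamma\Phi/h$, and (5) gives $\Phi_{xx}/\Phi_x=(\gamma-h_x)/h=1/z$. This proves condition 1. Condition 3 follows from $0<\Phi\le(x/a(w))^\gamma$ on $\mathcal O$. For $w>0$, take
$$\Psi(x,w,y)=\exp\{\gamma L(x,y)-\gamma L(a(w),y)\}.$$
By (8), writing $y=y^*(w)$,
$$\Phi_w(w,w)=\gamma\Phi\,\big[A(a(w),y)-A(w,y)\big]\big[y'-R(w,y)\big]\le0\quad\text{a.e.}\tag{12}$$
This proves condition 2. Equality holds in (12) outside the *contact set* $\{w>0:y^*(w)=w\}$.

*Step 2: the controlled process.* If $w_0\le0$, the coefficients are locally Lipschitz in $X>0$ and bounded before drawdown. So a strong solution exists until drawdown occurs or $X$ reaches $0$.

If $w_0>0$, let $\bar w$ be the largest contact point in $(0,w_0]$, or $0$ if there is none. While $W>\bar w$, we have $X\ge W>y^*(W)$. By Lemma 2.1 the coefficients are then locally Lipschitz in $(X,W)$, and hence in the path of $X$ for the supremum norm. They are also bounded before drawdown. This gives a strong solution until drawdown occurs or $W$ reaches $\bar w$.

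If a level $\bar w>0$ is reached, possibly at time zero, continue with the one-dimensional equation given by $z(x)=Z(f(x,\bar w))$. Extend $z$ by $0$ below $\bar w$ and by a constant above $a(\bar w)$. By Lemmas 2.1 and 4.2(b), the diffusion coefficients are $\frac12$-Hölder, and the drift is $rx$ plus a continuous nonincreasing function.

A weak solution exists by continuity. For two solutions with the same noise and starting point, the Yamada–Watanabe argument [14] gives
$$\mathbb E|X_t-X'_t|\le r\int_0^t\mathbb E|X_s-X_s'|\,ds .$$
So the solution is pathwise unique, and hence strong. It cannot fall below $\bar w$, because on $(0,\bar w]$ it has no noise and positive drift. Thus $W$ stays at $\bar w$.

*Step 3: conclusion.* By Step 2, $dW$ gives no mass to the times at which $W$ is in the contact set. Theorem 3.1 now proves (10) and the optimality of (11). Since $h$ is strictly increasing in $y$, formula (10) at $u=m$ determines $y^*(u_s-m)$. This proves uniqueness. ∎

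### 4.3 The infinite horizon

For $\rho=0$ the optimal rule maximizes the ratio of drift to variance, as in [10, 1, 6], and the value has the form of Lehoczky's formula [9]. Let
$$g(x)=\int_0^x\exp\Big(\int_1^t\frac{dt'}{Z(t')}\Big)dt .$$

**Theorem 4.2.** *Let $\rho=0$. The strategy (3) with $z_t=Z(X_t^+)$ is optimal, and on $\mathcal O$,*
$$\phi(u,m)=1-\frac{g(a(w))-g(x)}{g(a(w))-g(w^+)}\exp\Big\{-\int_0^{w^+}\frac{g'(t)}{g(a(t))-g(t)}\,dt\Big\}.$$

*Proof.* Call the right side $\Phi$ and take $z=Z(x)$. Condition 1 of Theorem 3.1 holds because $g''=g'/Z$. For $w>0$, differentiation gives $\Phi_w(w,w)=0$, so condition 2 holds with $\Psi$ independent of $y$. Condition 3 follows from $g(0)=0$. The coefficients are locally Lipschitz for $X>0$ and bounded before drawdown, so the feedback strategy exists. ∎

**Remark 4.1.** Theorem 4.2 covers the variance principle with unequal loadings, and the expected value principle for $n\ge3$ under the constraint $0\le H_l\le C_l$. Neither case is solved in [6].

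## 5 Further discussions

From now on $\rho>0$. Define
$$\mathcal S=\{m\in(0,u_s):y^*(u_s-m)=u_s-m\},\qquad G=hA,\qquad\Gamma(w)=G(a(w),w),$$
and note that $R(w,w)=\alpha/\Gamma(w)$. If $w$ is a contact point and $w'<w$, then
$$w-w'\le y^*(w)-y^*(w')\le\int_{w'}^wR(t,y^*(t))\,dt .$$
Letting $w'\uparrow w$ shows that
$$\Gamma(w)\le\alpha\quad\text{at every contact point.}\tag{13}$$

**Proposition 5.1.** *For $\alpha m<u\le m<u_s$, some optimal strategy keeps $M=m$ until drawdown if and only if $m\in\mathcal S$. The set $\mathcal S$ contains all sufficiently small $m>0$ and no $m$ sufficiently close to $u_s$.*

*Proof.* If $m\in\mathcal S$, strategy (11) keeps $M=m$. By Remark 3.1, any strategy that does so costs at least the right side of (10) with $y^*(w)$ replaced by $w$. This exceeds $\phi$ when $y^*(w)<w$.

Next we treat $m$ close to $u_s$. For $f\le\varepsilon y$ we have $h\ge(1-\varepsilon)y$ and $Z\le\varepsilon y/\Delta$. For a small $\varepsilon$ independent of $y$, it follows that $D\ge y/2$ and $j\le1/2$. Then $h\le y$ and $\xi\ge e^{-\varepsilon}$ on this range, so $A(x,y)\ge\varepsilon e^{-\varepsilon}/y$ for $x\ge2y$. Since $h(a(w),w)\ge c_0(1-\alpha)u_s$, we get $\Gamma(w)\to\infty$ as $w\downarrow0$. By (13), small values of $w$ are not contact points.

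Finally, let $w\ge u_s/2$, $y=y^*(w)$ and $q=w-y$. The function $y^*$ is increasing, because almost everywhere its derivative is $R$ or $1$. Thus $y$ is bounded away from zero. Since $a(w)-w=(1-\alpha)m$, Lemma 4.2 gives
$$A(a(w),y)-A(w,y)\le\text{const}\cdot\frac{f(a(w),y)^2-f(w,y)^2}{f(a(w),y)+f(w,y)}\le\text{const}\cdot\frac{m}{\sqrt m+\sqrt q}.$$
So $R\ge c_1(\sqrt m+\sqrt q)/m$ for some $c_1>0$. When $m\le c_1^2$ and $q>0$, this yields
$$\frac{d\sqrt q}{dw}\le-\frac{c_1}{2(u_s-w)} .$$
The right side is not integrable at $u_s$. Hence $q$ reaches zero before $w=u_s$ and stays there. ∎

To decide when $\mathcal S$ is an interval, we need the following comparison results. Let $P(s,y)$ denote $yA$, regarded as a function of $(s,y)$. By (7), $s$ ranges over $[0,\infty)$.

**Lemma 5.1.**

*(a) We have $\xi+j\ge1$ and $G\ge1-h/y$.*

*(b) The function $P(s,y)$ is nonincreasing in $y$.*

*(c) If $\gamma\ge K+\frac12$, then $P\le1$.*

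*Proof.* (a) For $y_1<y_2$, the functions $h_i(t)=h(y_i+t,y_i)$ satisfy $h_i'=\gamma-h_i/Z(y_i+t-h_i)$, and $h_1(0)<h_2(0)$. At a first meeting point we would have $h_2'>h_1'$, which is impossible. Therefore
$$0\le h_x+h_y=(j-1+\xi)/j .$$
At fixed $y$, it follows that $\partial_f(A-1/h)=(\xi+j-1)/h^2\ge0$. Thus $A\ge1/h-1/y$.

(b) Put $p=Z(f)/h$. Then $j=p/(1+\beta p)$ is increasing in $p$, and $1-\beta j=h/D>0$. In the variable $s$,
$$\frac{dp}{ds}=\frac1{F'(ph)}-p(j-1),\qquad\frac{dh}{ds}=h(j-1),\qquad(p,h)(0)=(0,y).\tag{14}$$
Because $F$ is concave, each right side is nondecreasing in the other variable. The field is locally Lipschitz on the convex set $\{p>0,\ h>0,\ 1+\beta p>0\}$. By Kamke's comparison theorem [13, Chapter 3], such a system preserves the componentwise order.

For $y_1<y_2$ and small $\varepsilon>0$, the shifted solution $(p_2,h_2)(s+\varepsilon)$ strictly dominates $(p_1,h_1)(s)$ for $s$ near $0$. It therefore dominates for all $s$. Letting $\varepsilon\downarrow0$ shows that $j$ is nondecreasing in $y$ at fixed $s$.

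Now $d\log\xi/ds=-j(1-\beta j)$ and $dA/ds=\xi/h$, so
$$P(s,y)=\int_0^s\exp\Big(\int_0^{t}(1-2j+\beta j^2)\,dt'\Big)dt.\tag{15}$$
The inner integrand has derivative $-2(1-\beta j)<0$ with respect to $j$. This proves (b).

(c) Since $1/F'\ge1/K$, scalar comparison in (14), together with (15), shows that $P$ is at most its value for the linear function $F(z)=Kz$. For that function, $s$ depends on $(f,y)$ only through $f/y$, so $P=f/h$. Lemma 4.2(a) applies with every $c_0<1/2$. Hence $h\ge x/2$ and $f\le h$. ∎

**Theorem 5.1.** *There is $m^*\in(0,u_s)$ with $\mathcal S=(0,m^*]$ in each of the following cases:*

*(i) $\alpha\le1/2$;*

*(ii) $\rho/r\ge K+1/2$;*

*(iii) $n=0$.*

*Proof.* We claim that the upper right Dini derivative $D^+\Gamma(w)$ is negative whenever $\Gamma(w)=\alpha$.

Evaluate all quantities at $(a(w),w)$. Then $\Gamma=e^{L-s}P(s,w)/w$, and (8) gives
$$\frac{dL}{dw}=\frac{\alpha-\Gamma}h,\qquad\frac{ds}{dw}=\frac1h\Big(\frac{\alpha-\xi}{j}-\Gamma\Big).$$
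Also $P_s/P=\xi/\Gamma$. At a point with $\Gamma=\alpha$, Lemma 5.1(b) therefore yields
$$D^+\log\Gamma\le-\frac1w+\Big(\frac\xi\alpha-1\Big)\frac{ds}{dw}=-\frac1w+\frac{\alpha-\xi}h-\frac{(\alpha-\xi)^2}{\alpha hj}<-\frac1w+\frac\alpha h=\frac{P-1}{w}.$$
In case (i), Lemma 5.1(a) gives $h/w\ge1-\alpha$, so $P=\alpha w/h\le\alpha/(1-\alpha)\le1$. In case (ii), $P\le1$ by Lemma 5.1(c).

In case (iii), $F$ is linear, so $G$ depends only on $x/y$. Where $G<1$, Lemma 5.1(a) gives, at fixed $y$,
$$h\,\partial_fG=(j-1+\xi)G+\xi(1-G)>0 .$$
Since $a(w)/w$ has negative derivative, the claim holds in this case too.

By Proposition 5.1 there is a smallest contact point $w^*\in(0,u_s)$, and $\Gamma(w^*)\le\alpha$ by (13). The claim implies $\Gamma\le\alpha$, that is $R(w,w)\ge1$, on all of $[w^*,u_s)$. Hence the function equal to $y^*$ on $(0,w^*]$ and to $w$ afterwards solves (9). By uniqueness it is $y^*$, and we take $m^*=u_s-w^*$. ∎

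**Remark 5.1.** Case (iii) establishes the critical high-water mark of [2] without the hypothesis of Proposition 5.4 in that paper.

## 6 Some properties and an example

The function $f$ increases strictly in $x$ and decreases strictly in $y$, with $f<x$. Also $y^*$ is positive and strictly increasing on $(0,u_s)$. Formula (11) therefore gives the following.

**Corollary 6.1.** *For $\rho>0$, the optimal risk tolerance $z$, and hence the optimal investment,*

*(i) decreases strictly in $u$;*

*(ii) increases strictly in $m$ for $m\le u_s$, and does not depend on $m$ for $m\ge u_s$;*

*(iii) is strictly smaller than in the infinite-horizon problem.*

Thus, in contrast to Theorem 4.2, the optimal rule depends on the past maximum. We now show that Theorem 5.1 needs some hypothesis.

**Theorem 6.1.** *For every $\alpha\in(\sqrt{27/32},1)$, there is a model in which $\mathcal S$ is not an interval. It has two classes, uses the expected value principle, and has an income rate strictly between the expected claim rate and $\delta(0)$.*

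*Proof.* *Step 1: the model.* Let $V_1(t)=t$ for $0\le t\le1$ and $V_1(t)=2-1/t$ for $t\ge1$. For small $\varepsilon>0$ and $\omega\ge2$, put
$$V(t)=(3-2\varepsilon)V_1(t)+\varepsilon\omega V_1(t/\omega)+\varepsilon t .$$
On $[0,2]$ this function does not depend on $\omega$, and on $[0,1]$ it equals $3t$.

Let $t_0=4\alpha/3\in(1,2)$. Our assumption on $\alpha$ says that $3/t_0^2<2$, so we can fix $\varepsilon$ with $V'(t_0)<2$. Put $a_0=t_0+V(t_0)>4$ and $u_s=(a_0-4\alpha)/(1-\alpha)$. Then $u_s>4$ and $a(4)=a_0$. Fix $\omega\ge2$ with $2\varepsilon\omega>u_s$.

For a large parameter $\gamma$, take $r=1$, $\rho=\gamma$, $\Delta=\varepsilon\gamma$, $\lambda=0$, $\eta_1=\eta_2=1$, no variance loadings, and
$$C_1=1/\gamma,\qquad\lambda_1=2(3-2\varepsilon)\gamma,\qquad C_2=\omega/\gamma,\qquad\lambda_2=2\varepsilon\gamma,\qquad c=\delta(0)-u_s .$$
The expected claim rate is $\delta(0)/2=6-4\varepsilon+2\varepsilon\omega>u_s$, so $c$ lies in the stated range. Maximizing in (1) gives $F(z)=V(\gamma z)$.

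*Step 2: the limit $\gamma\to\infty$.* Equation (5) now reads
$$h_x=\gamma\Big(1-\frac h{V^{-1}(x-h)}\Big).$$
Define $\bar h(x)$ by $\bar h+V(\bar h)=x$. It is $C^1$, with $0<\bar h'<1$. Where $h>\bar h$ we have $h_x\le-\gamma(h-\bar h)/\bar h$. Where $h<\bar h$ we have $h_x\ge\gamma(\bar h-h)/\bar h$. Since $h(y,y)=y\ge\bar h(y)$, it follows that
$$-u_s/\gamma\le h(x,y)-\bar h(x)\le u_se^{-\gamma(x-y)/u_s},\qquad0<y\le x\le u_s .$$
As $y^*(w)\le w$, bounded convergence gives, for each $w\in(0,u_s)$,
$$Q_\gamma(w):=\log w+\int_w^{a(w)}\frac{dx}{h(x,y^*(w))}\ \longrightarrow\ Q(w):=\log w+\int_w^{a(w)}\frac{dx}{\bar h(x)} .$$
We have $\bar h(4)=1$, $\bar h'(4)=1/4$ and $\bar h(a_0)=t_0$. Therefore
$$Q'(4)=\frac14-1+\frac\alpha{t_0}=0,\qquad Q''(4)=\frac3{16}-\frac{9}{16\,(1+V'(t_0))}<0 .$$
So there are points $w_1<4<w_2$ in $(0,u_s)$ such that, for all large $\gamma$,
$$Q_\gamma(4)>\max\{Q_\gamma(w_1),Q_\gamma(w_2)\}.\tag{16}$$

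*Step 3: the contradiction.* On an interval without contact points, (8) and (9) give
$$Q_\gamma'=\frac1w-\frac1{h(w,y^*(w))}\le0 .$$
On an interval of contact points, $Q_\gamma=L(a(w),w)$, whose derivative $(\alpha-\Gamma)/h$ is nonnegative by (13).

If $\mathcal S$ were an interval, Proposition 5.1 would force $\mathcal S=(0,m^*]$. Then $Q_\gamma$ would be nonincreasing up to $u_s-m^*$ and nondecreasing afterwards, which contradicts (16). ∎

In this example $\mathcal S$ has a gap. An insurer whose maximum starts in the gap lets it grow, but freezes it permanently on reaching the next point of $\mathcal S$, which lies below the safe level. By Theorem 5.1(iii), this cannot happen with investment alone.

## 7 Conclusions

In the diffusion model with common shock dependence, we have determined the minimum probability of drawdown over an exponential or infinite horizon, for any number of classes and arbitrary mean-variance loadings. The contract is always of the form (3), and the horizon affects only the risk tolerance at which it is evaluated. For an exponential horizon, that tolerance is obtained from the scalar equations (6) and (9).

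A single critical high-water mark exists in every model with $\alpha\le1/2$, but not in every model with $\alpha>\sqrt{27/32}\approx0.919$. Theorem 4.1 applies to all $\alpha\in(0,1)$, but we have not determined whether $\mathcal S$ is always an interval for $\alpha$ between these two values. The corresponding problem for the compound Poisson surplus is not treated here.

## References

[1] Angoshtari, B., E. Bayraktar, and V. R. Young (2016). Optimal investment to minimize the probability of drawdown. *Stochastics*, **88**(6), 946–958.

[2] Angoshtari, B., E. Bayraktar, and V. R. Young (2016). Minimizing the probability of lifetime drawdown under constant consumption. *Insurance: Mathematics and Economics*, **69**, 210–223. Statement numbers refer to arXiv:1507.08713.

[3] Azcue, P., X. Liang, N. Muler, and V. R. Young (2022). Optimal reinsurance to minimize the probability of drawdown under the mean-variance premium principle: asymptotic analysis. arXiv:2201.00481.

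[4] Bai, L., J. Cai, and M. Zhou (2013). Optimal reinsurance policies for an insurer with a bivariate reserve risk process in a dynamic setting. *Insurance: Mathematics and Economics*, **53**(3), 664–670.

[5] Chen, X., D. Landriault, B. Li, and D. Li (2015). On minimizing drawdown risks of lifetime investments. *Insurance: Mathematics and Economics*, **65**, 46–54.

[6] Han, X. and Z. Liang (2020). Optimal per-loss reinsurance and investment to minimize the probability of drawdown. arXiv:2010.12158.

[7] Han, X., Z. Liang, and V. R. Young (2020). Optimal reinsurance to minimize the probability of drawdown under the mean-variance premium principle. *Scandinavian Actuarial Journal*. DOI:10.1080/03461238.2020.1788136.

[8] Han, X., Z. Liang, and K. C. Yuen (2018). Optimal proportional reinsurance to minimize the probability of drawdown under thinning-dependence structure. *Scandinavian Actuarial Journal*, **2018**(10), 863–889.

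[9] Lehoczky, J. P. (1977). Formulas for stopped diffusion processes with stopping times based on the maximum. *Annals of Probability*, **5**(4), 601–607.

[10] Pestien, V. C. and W. D. Sudderth (1985). Continuous-time red and black: how to control a diffusion to a goal. *Mathematics of Operations Research*, **10**(4), 599–611.

[11] Promislow, S. D. and V. R. Young (2005). Minimizing the probability of ruin when claims follow Brownian motion with drift. *North American Actuarial Journal*, **9**(3), 110–128.

[12] Sekine, J. and M. Wunsch (2026). Minimizing the time spent in critical benchmark-relative drawdown. arXiv:2607.11335.

[13] Smith, H. L. (1995). *Monotone Dynamical Systems*. American Mathematical Society.

[14] Yamada, T. and S. Watanabe (1971). On the uniqueness of solutions of stochastic differential equations. *Journal of Mathematics of Kyoto University*, **11**, 155–167.
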